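# How Many Factors Can a Spatial Lag Replace? Arbitrage Pricing with Long-Only Peer Benchmarks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spatial asset pricing model prices each asset by a portfolio of other assets. We determine how many risk factors such a model can replace when its weights are nonnegative and are chosen from the covariance matrix. Consider $N$ assets with bounded variances and a bounded maximal Sharpe ratio. If the sixth eigenvalue of the covariance matrix is bounded, there is a row-normalized weight matrix, with at most six peers per asset, for which the spatial autoregression with coefficient $1-N^{-1/2}$ and no factors has bounded residual eigenvalues. Its squared pricing errors then have a bounded sum, as in Ross's arbitrage pricing theory. The number five is sharp: with six factors and loadings drawn uniformly from a ball, with high probability no weights with absolute row sums at most one give bounded residual eigenvalues. For each fixed number $K\ge5$ of factors, the worst-case sum of squared pricing errors has exact order $N^{1-4/(K-1)}$. For weak factors we determine its order up to a logarithm. Unrestricted asset-specific spatial coefficients raise the threshold from five factors to exactly six. For $T$ i.i.d. sub-Gaussian observations, a convex shrinkage estimator of the weights adds a term of order $N/T$, which is minimax optimal.

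## 1 Introduction

The arbitrage pricing theory (APT) of Ross (1976) derives a restriction on expected returns from the structure of risk. In the form given by Chamberlain and Rothschild (1983), it needs only a bound on Sharpe ratios and a bound on the $(K+1)$-th eigenvalue of the covariance matrix. Expected returns are then linear in $K$ factor loadings, up to errors whose squares have a bounded sum.

Spatial asset pricing gives each asset its own benchmark, a weighted average of its peers. Kou, Peng and Zhong (2018) developed a spatial CAPM and a spatial APT with geographic weights. Ge, Li and Linton (2023) used links implied by news, and Gawronsky and Huang (2026) fit convex peer weights to text. Characteristic-matched benchmarks (Daniel et al., 1997) have a similar form. Gao, Tu and Tsay (2025) proposed a spatial CAPM with no common factor at all, in which an asset's premium is its *spatial rho* times the premium on a portfolio of the other assets. Their derivation assumes that every return is an exact linear combination of the others. Their benchmark is a tangency portfolio, which depends on expected returns and may sell short. For their spatial APT they postulate a spatial autoregression and bring the factors back.

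This leaves a basic question. In an ordinary market, with idiosyncratic risk and no postulated spatial structure, can long-only peer benchmarks do the work of the factors? Spatial and factor models are usually assigned to different kinds of dependence, weak and strong (Chudik, Pesaran and Tosetti, 2011). Particular networks with dominant units are known to generate factors (Pesaran and Yang, 2020). We know of no result that says which factor structures a spatial lag can absorb.

In this paper we answer the question. Normalize the variances to be at most one. For every covariance matrix there is a nonnegative, row-normalized weight matrix $W$ with zero diagonal such that

$$
\sum_{j=1}^N\Big(\mu_j-\bar\rho\sum_{i\ne j}W_{ji}\mu_i\Big)^2\le C\,s^2(1+\lambda_6),\qquad \bar\rho=1-N^{-1/2}. \tag{1}
$$

Here $\mu$ is any vector of expected excess returns with maximal Sharpe ratio at most $s$, $\lambda_6$ is the sixth eigenvalue, and $C$ is an absolute constant. The matrix $W$ does not depend on $\mu$, and each of its rows has at most six nonzero entries. Up to constants, (1) is the Chamberlain–Rothschild bound for a five-factor model, obtained without any factor. It needs no assumption on the configuration of the loadings.

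The paper makes three further contributions.

First, five cannot be improved when absolute row sums are at most one. The threshold appears already for loadings drawn uniformly from a ball. It persists when the model also contains optimally chosen factors: $q$ factors and one spatial lag can replace $q+5$ factors, but not $q+6$. Asset-specific spatial rhos that may exceed one gain exactly one more factor in the worst case.

Second, we describe what happens beyond the threshold. For a fixed number of factors, with $\lambda_k\le\ell_k$, the worst-case error is

$$\max_m(\ell_6\cdots\ell_m)^{1/(m-1)}$$

up to a logarithmic factor, which disappears for pervasive factors. With no factor structure at all, the worst case has exact order $N/\log N$.

Third, the weights can be learned when $N$ is much larger than $T$. For i.i.d. sub-Gaussian returns, one convex program attains the minimax order without knowing the number of factors.

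The proofs use several known ideas. Counting the extreme points of a convex set by packing "point plus normal" is due to Dudley (1974) and Bronshtein and Ivanov (1975), and the map involved is that of Minty (1962). At a single scale, their count suggests our exponent. We need a version that holds across all scales, permits unequal factor strengths, and limits how heavily each peer is used. The nearest analogue we know is the classical fact that any finite set in the unit square has a tour with bounded sum of squared edge lengths (Newman, 1982). In our terms, that fact replaces two factors by one peer. Convex weights also define synthetic controls (Abadie, Diamond and Hainmueller, 2010), and Bottmer et al. (2021) study the matrix of such weights for all units at once. Our sparsification step is the iterated rounding of Beck and Fiala (1981); see also Lau, Ravi and Singh (2011).

Section 2 formulates the pricing problem, and Section 3 describes the construction and the estimator. Section 4 states the theorems, and Section 5 concludes. The proofs are in the Appendix.

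**Notation.** We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The $k$-th largest eigenvalue is $\lambda_k(\cdot)$, taken to be zero if $k$ exceeds the dimension, and $\lambda_k=\lambda_k(\Sigma)$. The matrix $D(\rho)$ is diagonal with entries $\rho_j$. Positive constants $c,C$ depend only on their subscripts and may change from line to line. Throughout, $N\ge2$ and $\bar\rho=1-N^{-1/2}$.

## 2 Spatial CAPM and Spatial APT without Complete Markets

### 2.1 Bounded Sharpe Ratios

Let $r$ be the vector of $N$ excess returns, with mean $\mu$ and covariance matrix $\Sigma$.

**Assumption 1.** (i) $\Sigma_{jj}\le1$ for all $j$. (ii) $|\theta'\mu|\le s(\theta'\Sigma\theta)^{1/2}$ for all $\theta\in\mathbb R^N$.

Part (i) fixes the scale, and part (ii) excludes near-arbitrage. A positive semidefinite matrix satisfying (i) is called a *market*. Let $\mathcal M_K$ be the set of markets with $\lambda_{K+1}\le1$. These have an approximate factor structure with at most $K$ factors, of arbitrary strengths.

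### 2.2 From Residual Eigenvalues to Pricing Errors

For any matrix $A$ with zero diagonal we may write

$$
r=Ar+\alpha+\varepsilon,\qquad \alpha=(I-A)\mu,\qquad \operatorname{Cov}(\varepsilon)=(I-A)\Sigma(I-A)'. \tag{2}
$$

If $A=D(\rho)W$ and $w_j'$ is the $j$-th row of $W$, then $\alpha_j=\mu_j-\rho_jw_j'\mu$ is the pricing error of the spatial CAPM. Define

$$
\mathcal E_q(A,\Sigma)=\lambda_{q+1}\{(I-A)\Sigma(I-A)'\},\qquad \mathcal E=\mathcal E_0 .
$$

**Proposition 1.** *With suprema over all $\mu$ satisfying Assumption 1(ii),*

$$
\sup_\mu\|(I-A)\mu\|^2=s^2\mathcal E(A,\Sigma),\qquad
\min_{B_0\in\mathbb R^{N\times q}}\ \sup_\mu\ \min_{\pi\in\mathbb R^q}\|(I-A)\mu-B_0\pi\|^2=s^2\mathcal E_q(A,\Sigma).
$$

This is the usual APT argument, applied to filtered returns. A bounded $\mathcal E$ therefore means two equivalent things: the errors in (2) are weakly dependent, and the spatial CAPM satisfies Ross's bound for every admissible $\mu$. The quantity $\mathcal E_q$ plays the same role for a spatial APT with $q$ optimally chosen factors.

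### 2.3 Restrictions on the Spatial Term

We use three classes of matrices with zero diagonal:

- $\mathcal W$: the nonnegative matrices whose rows sum to one;
- $\mathcal A$: the matrices whose absolute row sums are at most one, which include $D(\rho)W$ for $W\in\mathcal W$ and $|\rho_j|\le1$;
- $\mathcal A^*$: the matrices $D(\rho)W$ with $W\in\mathcal W$ and arbitrary $\rho\in\mathbb R^N$.

A class *replaces $K$ factors* if $\sup_{\Sigma\in\mathcal M_K}\inf_A\mathcal E(A,\Sigma)$ is bounded in $N$, where $A$ ranges over the class.

Two extreme cases are elementary. If $\|(I-A)^{-1}\|_2\le C$, then $\mathcal E_q(A,\Sigma)\ge\lambda_{q+1}/C^2$, so no factor is removed. Assumption 2 of Gao, Tu and Tsay (2025) implies this case. If instead signs and leverage are unrestricted, regressing each asset on its predecessors gives uncorrelated residuals, and $\mathcal E\le1$ in every market. Our results fill in the two middle rows of Table 1.

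**Table 1.** Number of factors replaced by one spatial lag.

| Restriction | Factors replaced |
|---|---|
| $(I-A)^{-1}$ uniformly bounded | 0 |
| $A\in\mathcal A$ (attained by $\bar\rho W$, $W\in\mathcal W$) | 5 |
| $A\in\mathcal A^*$ | 6 |
| Zero diagonal only | any number |

## 3 Methodology

### 3.1 Choosing Peers When the Covariance Matrix Is Known

Let $B$ have as columns the first $K$ eigenvectors of $\Sigma$, each multiplied by the square root of its eigenvalue. If $K>N$, add zero columns. The rows $b_j'$ of $B$ then satisfy

$$
\|b_j\|\le1,\qquad \sum_jb_{jk}^2=\lambda_k,\qquad \Sigma\preceq BB'+\lambda_{K+1}I .
$$

Consequently,

$$
\mathcal E(A,\Sigma)\le\|(I-A)B\|_2^2+\lambda_{K+1}\|I-A\|_2^2 . \tag{3}
$$

The first term asks that each loading be close to a convex combination of the others. The second asks that no asset be used too heavily, since the idiosyncratic shock of a popular peer becomes a new factor.

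An example explains the number five. Spread $N$ loadings evenly over the unit sphere in $\mathbb R^K$. Neighbors are about $N^{-1/(K-1)}$ apart, and each point lies outside the convex hull of the others by the square of that distance. The squared errors sum to about $N^{1-4/(K-1)}$, which is bounded exactly when $K\le5$.

For general loadings we charge a price for the use of each peer. A packing inequality bounds the total cost of matching under every system of prices. Duality then gives a random choice of peers that controls both terms in (3), and rounding makes that choice deterministic.

### 3.2 Shrinkage Estimation of the Weights

Given returns $r_1,\dots,r_T$ with mean $\bar r$, let $\hat\Sigma=T^{-1}\sum_t(r_t-\bar r)(r_t-\bar r)'$ and

$$
\hat W\in\arg\min_{W\in\mathcal W}\big\|(I-\bar\rho W)\{\hat\Sigma+(N/T)I\}^{1/2}\big\|_2 . \tag{4}
$$

This is a semidefinite program. It requires neither the factors nor their number. The ridge term discourages heavy use of any one peer. Unlike the weights constructed in Section 3.1, $\hat W$ need not be sparse.

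## 4 Theoretical Properties

We begin with the main representation theorem and its converse.

**Theorem 1.** *For every market $\Sigma$ and every $q\ge0$, there is $W\in\mathcal W$ with at most six nonzero entries in each row and $\|W\|_2\le11$ such that*

$$
\mathcal E_q(\bar\rho W,\Sigma)\le C(1+\lambda_{q+6}).
$$

The case $q=0$, combined with Proposition 1, gives (1).

**Theorem 2.** *Fix $q\ge0$ and $K\ge q+6$. Let the rows of $B$ be i.i.d. uniform on the unit ball of $\mathbb R^K$, and let $\Sigma=(BB'+I)/2\in\mathcal M_K$. With probability tending to one as $N\to\infty$,*

$$
\min_{A\in\mathcal A}\mathcal E_q(A,\Sigma)\ge c_KN^{(K-q-5)/(K+1)} .
$$

**Remark 1.** (i) The lower bound allows signed weights and any number of peers. Both the weights and the $q$ factors may be chosen after seeing $\Sigma$.

(ii) The coefficient must approach one at least as fast as $\bar\rho$ does, up to a constant. If $\Sigma=(\mathbf 1\mathbf 1'+I)/2$ and the absolute row sums of $A$ are at most $1-\eta$, then $\mathcal E(A,\Sigma)\ge N\eta^2/2$.

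(iii) Theorem 1 is also a warning about weights fitted to returns. A five-factor market with no interaction between firms has a sparse spatial representation with weakly dependent errors. Such a fit is therefore not evidence of spillovers.

Next we allow a fixed number of factors of unequal strengths. For $K\ge5$ and $N\ge\ell_6\ge\dots\ge\ell_K\ge1$, define

$$
\Phi=\max_{5\le m\le K}(\ell_6\cdots\ell_m)^{1/(m-1)},\qquad L=1+\log(N/\ell_K). \tag{5}
$$

The empty product is one, and we set $L=1$ when $K=5$.

**Theorem 3.** *(i) Every market with $\lambda_k\le\ell_k$ for $6\le k\le K$ admits $W\in\mathcal W$, with at most $K+1$ nonzero entries in each row and $\|W\|_2^2\le20(K+1)$, such that*

$$
\mathcal E(\bar\rho W,\Sigma)\le C_K(\lambda_{K+1}+\Phi L).
$$

*(ii) There is $\Sigma\in\mathcal M_K$ with $\lambda_k\le\ell_k$ for $6\le k\le K$ such that $\mathcal E(A,\Sigma)\ge c_K\Phi$ for all $A\in\mathcal A$.*

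*(iii) In particular, with constants depending only on $K$,*

$$
\sup_{\Sigma\in\mathcal M_K}\min_{A\in\mathcal A}\mathcal E(A,\Sigma)\asymp N^{1-4/(K-1)} .
$$

**Remark 2.** If $\ell_k=N^{a_k}$, the worst-case error has exponent

$$\max_m\frac{a_6+\dots+a_m}{m-1}.$$

The best five-factor model has exponent $a_6$, which is strictly larger whenever $a_6>0$. With six pervasive factors, for example, five factors leave an error of order $N$, while one spatial lag leaves at most order $N^{1/5}$. On the other hand, part (ii) shows that a diverging sixth eigenvalue can destroy Ross's bound however slowly it diverges.

The next theorem measures the value of heterogeneous spatial rhos.

**Theorem 4.** *Let $K\ge6$.*

*(i) Every market admits $A=D(\rho)W\in\mathcal A^*$, with at most $K$ nonzero entries in each row, $0\le\rho_j\le2$, and spectral radius less than one, such that*

$$
\mathcal E(A,\Sigma)\le C_K\{\lambda_{K+1}+N^{1-4/(K-2)}\}.
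$$

*(ii) There is $\Sigma\in\mathcal M_K$ such that $\mathcal E(A,\Sigma)\ge c_KN^{1-4/(K-2)}$ for all $A\in\mathcal A^*$.*

In the construction, each nonzero $\rho_j$ is $\bar\rho$ times the ratio of the asset's loading on its dominant factor to the benchmark's loading on that factor. The spatial rho is thus a relative beta.

With no factor structure, the average squared pricing error can still be made to vanish, but only slowly.

**Theorem 5.** *Every market admits $W\in\mathcal W$ with one nonzero entry in each row and $\mathcal E(\bar\rho W,\Sigma)\le CN/\log N$. For some market, $\mathcal E(A,\Sigma)\ge cN/\log N$ for all $A\in\mathcal A$.*

Finally, we turn to the estimator (4).

**Assumption 2.** The returns $r_t$ are i.i.d., and $\|x'(r_t-\mu)\|_{\psi_2}\le\kappa(x'\Sigma x)^{1/2}$ for all $x$, where $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.

**Theorem 6.** *(i) Let Assumptions 1(i) and 2 hold, and let $T\ge C_\kappa$. With probability at least $1-2e^{-c_\kappa T}$,*

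$$
\mathcal E(\bar\rho\hat W,\Sigma)\le C_{K,\kappa}(\lambda_{K+1}+\Phi L+N/T),
$$

*simultaneously for all $K\ge5$ and all $(\ell_k)$ as in Theorem 3(i).*

*(ii) For i.i.d. Gaussian returns and fixed $K\ge5$,*

$$
\inf_{\hat A}\sup_{\Sigma\in\mathcal M_K}\mathbb E\,\mathcal E(\hat A,\Sigma)\asymp N^{1-4/(K-1)}+N/T,
$$

*where the infimum is over estimators with values in $\mathcal A$. The estimator $\bar\rho\hat W$ attains this order.*

**Remark 3.** There is no restriction linking $N$ and $T$. In a market in $\mathcal M_5$, the estimated benchmarks have average squared population pricing error $O_p\{s^2(1/N+1/T)\}$.

## 5 Conclusion

A spatial CAPM with long-only, unlevered benchmarks does not need a complete market. With weights chosen from the covariance matrix, it satisfies Ross's bound in every market with at most five factors, and it can fail with six. Unrestricted heterogeneous spatial rhos move the threshold by one.

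The results have limits. They concern the best weights, not a prescribed geographic matrix. The errors are weakly dependent but need not be uncorrelated. The weights of Theorem 1 have bounded operator norm, but we do not bound their column sums, and we have not optimized any constant. Two questions remain open: the exact logarithmic factor in Theorem 3 for weak factors, and the threshold when each $\rho_j$ must equal the regression slope of the asset on its benchmark.

## Appendix: Proofs of the Theorems

**Proof of Proposition 1.** Assumption 1(ii) is equivalent to $\mu=\Sigma^{1/2}\eta$ for some $\eta$ with $\|\eta\|\le s$. If $P$ projects onto the column space of $B_0$, the inner supremum is $s^2\|(I-P)(I-A)\Sigma^{1/2}\|_2^2$. The Courant–Fischer theorem gives its minimum over $B_0$. The first identity is the case $P=0$. ∎

### A.1 Three Lemmas

The first lemma is the packing inequality. When $K=5$, all products over $k\ge6$ are empty.

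**Lemma 1.** *Let $K\ge5$ and $\sigma_6,\dots,\sigma_K>0$. For $j$ in a finite set $J$, let $b_j,\nu_j$ lie in the unit ball of $\mathbb R^K$, with $|b_{jk}|\le\sigma_k$ for $k\ge6$, and let $0<h_j\le8$. Suppose that*

$$
\langle t\nu_j-t'\nu_i,\ b_j-b_i\rangle\ge\tfrac12(h_i+h_j)\qquad\text{for all } i\ne j \text{ and } t,t'\in[1,2]. \tag{A.1}
$$

*Then*

$$
\sum_{j\in J}h_j^2\prod_{k=6}^K\min\{1,h_j/\sigma_k\}^{1/2}\le C_K .
$$

**Proof.** Let $\nu_j^\circ$ consist of the first five coordinates of $\nu_j$. For $\gamma\in\{1,\frac12,\frac14,\dots\}$, let

$$
J_\gamma=\{j:\ \gamma/2<\max(\|\nu_j^\circ\|,h_j/8)\le\gamma\}.
$$

These sets partition $J$. Fix $\gamma$, and define

$$
M=\operatorname{diag}(\gamma^{-1/2}I_5,\sigma_6^{1/2},\dots,\sigma_K^{1/2}),\qquad y_j(t)=M^{-1}b_j+tM\nu_j .
$$

For $j\in J_\gamma$ and $t\in[1,2]$, the point $y_j(t)$ lies in the box

$$
Q=[-3\sqrt\gamma,3\sqrt\gamma]^5\times\prod_{k\ge6}[-3\sqrt{\sigma_k},3\sqrt{\sigma_k}].
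$$

Since $\|x+y\|^2\ge4\langle x,y\rangle$, condition (A.1) gives, for $i\ne j$,

$$
\|y_j(t)-y_i(t')\|^2\ge2(h_i+h_j)\ge(\sqrt{h_i}+\sqrt{h_j})^2 . \tag{A.2}
$$

Let $Z_j$ be the product of the open ball of radius $\sqrt{h_j}/2$ in $\mathbb R^5$ with the centered intervals of half-length $\min(h_j,\sigma_k)^{1/2}/(2\sqrt K)$, $k\ge6$. Every point of $Z_j$ has norm less than $\sqrt{h_j}$. By (A.2), the sets $y_j(t)+Z_j$ and $y_i(t')+Z_i$ are disjoint whenever $i\ne j$. All these sets lie in $2Q$, because $h_j\le8\gamma$.

Now fix $j$. As $t$ runs over $[1,2]$, the first five coordinates of $y_j(t)$ trace a segment of length $\|\nu_j^\circ\|/\sqrt\gamma$. Taking points $\sqrt{h_j}$ apart on this segment gives at least

$$
\max\{1,\|\nu_j^\circ\|/\sqrt{\gamma h_j}\}\ge\tfrac12\sqrt{\gamma/h_j}
$$

disjoint translates $y_j(t)+Z_j$. The inequality holds because either $\|\nu_j^\circ\|>\gamma/2$ or $h_j>4\gamma$. Comparing volumes,

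$$
c_K\sum_{j\in J_\gamma}\sqrt{\gamma/h_j}\;h_j^{5/2}\prod_{k\ge6}\min(h_j,\sigma_k)^{1/2}\le12^K\gamma^{5/2}\prod_{k\ge6}\sigma_k^{1/2}.
$$

Thus $J_\gamma$ contributes at most $C_K\gamma^2$ to the sum in the lemma. Summing over $\gamma$ completes the proof. ∎

In the next two lemmas, $B$ is any $N\times K$ matrix such that

$$
\|b_j\|\le1\ \text{ for all } j,\qquad \sum_jb_{jk}^2\le\ell_k\ \text{ for } 6\le k\le K . \tag{A.3}
$$

Let $\Delta_j$ be the set of probability vectors $w\in\mathbb R^N$ with $w_j=0$.

**Lemma 2.** *For prices $p\in[0,\infty)^N$, define*

$$
h_j=\min_{w\in\Delta_j}\{\|b_j-B'w\|+p'w\}.
$$

*The minimum is attained at a vector with at most $K+1$ nonzero entries, and*

$$
\sum_jh_j^2\le18\|p\|^2+C_K\Phi L .
$$

**Proof.** Take a minimizer $w^*$, and minimize $p'w$ over $\{w\in\Delta_j:B'w=B'w^*\}$. An optimal vertex has at most $K+1$ nonzero entries. This proves the first claim.

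Write $\|b_j-B'w\|=\max_{\|\nu\|\le1}\sum_iw_i\langle\nu,b_j-b_i\rangle$. By the minimax theorem, there is $\nu_j$ with $\|\nu_j\|\le1$ and

$$
\langle\nu_j,b_j-b_i\rangle\ge h_j-p_i\qquad\text{for all } i\ne j .
$$

Let $J=\{j:h_j>4p_j\}$. Indices outside $J$ contribute at most $16\|p\|^2$. If $J=\{j\}$, then $h_j\le2+p_i$ for any $i\neq j$, so $h_j^2\le8+2\|p\|^2$, and we are done.

Assume therefore that $|J|\ge2$. For distinct $i,j\in J$ and $t,t'\in[1,2]$,

$$
\langle t\nu_j-t'\nu_i,b_j-b_i\rangle\ge t(h_j-p_i)+t'(h_i-p_j)\ge h_i+h_j-2(p_i+p_j)\ge\tfrac12(h_i+h_j).
$$

This is (A.1). Taking $t=t'=1$ also shows that $h_j\le8$ on $J$. When $K=5$, Lemma 1 finishes the proof.

For $K\ge6$, set $\tau_j=\max_{k\ge6}|b_{jk}|/\sqrt{\ell_k}$. By (A.3), $\sum_j\tau_j^2\le K$ and $\tau_j\le\ell_K^{-1/2}$. Assign each $j\in J$ to the smallest number $\tau\in\{2^aN^{-1/2}:a=0,1,\dots\}$ with $\tau\ge\tau_j$. This creates at most $2L$ classes, and the class of $\tau$ has at most $4K\tau^{-2}$ members.

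Within that class, the members with $h_j\le\tau\sqrt\Phi$ contribute at most $4K\Phi$. For the others, Lemma 1 with $\sigma_k=\tau\sqrt{\ell_k}$ bounds the contribution by

$$
C_K\prod_{k=6}^K\max\{1,\ell_k/\Phi\}^{1/4}\le C_K\Phi .
$$

To verify the last inequality, let $m$ be the last index with $\ell_m>\Phi$, or $m=5$ if there is none. Then (5) gives $\ell_6\cdots\ell_m/\Phi^{m-5}\le\Phi^4$. Summing over the classes proves the lemma. ∎

**Lemma 3.** *Under (A.3), there is $W\in\mathcal W$ with at most $K+1$ nonzero entries in each row such that*

$$
\|W\|_2^2\le20(K+1),\qquad \|(I-W)B\|_F^2\le C_K\Phi L .
$$

**Proof.** Let $\mathcal P_j$ be the compact set of $w\in\Delta_j$ with at most $K+1$ nonzero entries. Give such a vector the *cost* $c_j(w)=\|b_j-B'w\|^2$ and the *load* $w_i^2$ on asset $i$. Let $R$ be the term $C_K\Phi L$ in Lemma 2. Since

$$c_j(w)+\sum_ip_i^2w_i^2\le(\|b_j-B'w\|+p'w)^2,$$

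that lemma gives

$$
\sum_j\min_{w\in\mathcal P_j}\Big\{c_j(w)+\sum_ip_i^2w_i^2\Big\}\le R+18\sum_ip_i^2\qquad\text{for all } p\ge0 . \tag{A.4}
$$

*Step 1: a fractional choice.* Each choice of one vector from every $\mathcal P_j$ has a total cost and $N$ total loads. Let $\mathcal S\subset\mathbb R^{1+N}$ be the convex hull of these vectors, which is compact. We claim that $\mathcal S$ meets

$$\{z:\ z_0\le R,\ z_i\le18\text{ for } i\ge1\}.$$

Otherwise a linear functional strictly separates the two sets, and its coefficients must be nonnegative. By compactness we may perturb the coefficient of $z_0$ to be positive, and then normalize it to one. This contradicts (A.4).

Hence there are finitely many variables $x_{jw}\ge0$, with $\sum_wx_{jw}=1$ for each $j$, whose total cost is at most $R$ and whose total load on each asset is at most $18$.

*Step 2: rounding.* Consider the linear program that minimizes cost over these variables, with the load constraints imposed on a set $H$ of assets. Initially $H$ contains all assets. Take an optimal vertex, and permanently freeze the variables that equal zero or one. Let $F$ index the remaining variables, and suppose that $F$ is nonempty.

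Each undecided row has at least two variables in $F$, so there are at most $|F|/2$ such rows. At a vertex, the number of fractional variables is at most the number of constraints on them. Therefore $|F|\le|F|/2+|H|$, and

$$
\sum_{i\in H}\sum_{(j,w)\in F}w_i^2\le|F|\le2|H| .
$$

Some $i\in H$ thus has $\sum_{(j,w)\in F}w_i^2\le2$. Remove it from $H$. However the remaining variables are later set, its final load is at most $18+2$. The current solution stays feasible, so solving the program again cannot raise the cost.

After at most $N$ removals all variables are integral. They select the rows of a matrix $W\in\mathcal W$ with cost at most $R$ and $\sum_jW_{ji}^2\le20$ for every $i$. By the Cauchy–Schwarz inequality within each row,

$$
\|Wv\|^2\le(K+1)\sum_{j,i}W_{ji}^2v_i^2\le20(K+1)\|v\|^2 . \qquad ∎
$$

### A.2 Proofs of Theorems 1–6

For $W\in\mathcal W$, each entry of $Wr$ has variance at most one, so $\|W\Sigma^{1/2}\|_2^2\le N$. Since $(1-\bar\rho)^2=1/N$,

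$$
\mathcal E(\bar\rho W,\Sigma)\le2\mathcal E(W,\Sigma)+2 . \tag{A.5}
$$

In the lower bounds, $u_j'$ denotes the $j$-th row of $U=(I-A)B$.

**Proof of Theorem 1.** Remove the first $q$ principal components from $\Sigma$. The remainder $\Sigma^{(q)}$ is a market whose sixth eigenvalue is $\lambda_{q+6}$. Lemma 3 with $K=5$, together with (3) and (A.5), gives a matrix $W$ with $\|W\|_2^2\le120$ and

$$\mathcal E(\bar\rho W,\Sigma^{(q)})\le C(1+\lambda_{q+6}).$$

Since $\Sigma-\Sigma^{(q)}$ has rank at most $q$, Weyl's inequality gives $\mathcal E_q(\bar\rho W,\Sigma)\le\mathcal E(\bar\rho W,\Sigma^{(q)})$. ∎

**Proof of Theorem 2.** Put $m=K-q\ge6$ and $\delta=N^{-1/(K+1)}$. By the Courant–Fischer theorem,

$$
2\mathcal E_q(A,\Sigma)\ge\lambda_{q+1}(U'U)\ge\frac1m\min_V\sum_j\|P_Vu_j\|^2, \tag{A.6}
$$

where $V$ ranges over the $m$-dimensional subspaces of $\mathbb R^K$ and $P_V$ is the projection onto $V$.

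Realize $b_j$ as the first $K$ coordinates of a point $a_j$ uniform on the unit sphere of $\mathbb R^{K+2}$. This projection is uniform on the ball. Regard $\mathbb R^K$ as a coordinate subspace of $\mathbb R^{K+2}$.

Fix $V$. For small $\delta$, choose unit vectors $x_1,\dots,x_n\in V$ with $n\ge c_K\delta^{-(m-1)}$ and $\|x_k\pm x_l\|>8\delta$ for $k\ne l$. Call $k$ *good* if exactly one point $a_j$ lies within $4\delta$ of $\{x_k,-x_k\}$, and that point lies within $\delta$ of $x_k$. The regions for different $k$ are disjoint, and the caps involved have probability of order $\delta^{K+1}=1/N$.

If the sample size were Poisson with mean $N$, the events "$k$ is good" would be independent, each with probability at least some $c_1=c_1(K)>0$. By Chernoff's bound, fewer than $c_1n/2$ indices would be good with probability at most $e^{-c_1n/8}$. Conditioning the Poisson variable to equal $N$ multiplies this probability by at most $e\sqrt N$.

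A $\delta$-net of the orthogonal group gives a family of at most $(C_K/\delta)^{K^2}$ subspaces with the following property. Every $m$-dimensional subspace is $OV$ for some $V$ in the family and some orthogonal $O$ with $\|O-I\|_2\le\delta$. By a union bound, with probability tending to one, every member of the family has at least $c_1n/2$ good indices.

Work on this event. Let $k$ be good for $V$, with associated point $a_j$, and set $x=Ox_k\in OV$. Then $\|a_j-x\|\le2\delta$, while $\|a_i\pm x\|\ge3\delta$ for all $i\ne j$. Hence

$$
\langle x,b_j\rangle\ge1-2\delta^2,\qquad |\langle x,b_i\rangle|\le1-\tfrac92\delta^2\quad(i\ne j).
$$

For every $A\in\mathcal A$, it follows that $\|P_{OV}u_j\|\ge\langle x,u_j\rangle\ge\frac52\delta^2$. Different good indices give different $j$. The right side of (A.6) is therefore at least

$$c_K\delta^{4-(m-1)}=c_KN^{(m-5)/(K+1)}. \qquad ∎$$

**Proof of Theorem 3.** Part (i) follows from Lemma 3, (3) and (A.5). Part (iii) follows from (i) and (ii) with $\ell_k=N$, for which $L=1$ and $\Phi=N^{(K-5)/(K-1)}$.

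For (ii), let $m$ attain the maximum in (5). If $m=5$, take $\Sigma=I$. The zero diagonal of $A$ gives $\mathcal E(A,I)\ge1=\Phi$.

Otherwise, $\Phi^{m-1}=\ell_6\cdots\ell_m$ and $\Phi^{m-2}\ge\ell_6\cdots\ell_{m-1}$, so $\ell_m\ge\Phi$. Put $\ell_k=\ell_6$ for $2\le k\le5$. For $2\le k\le m$, define

$$
g_k=\lfloor(\ell_k/\Phi)^{1/4}\rfloor\ge1,\qquad \sigma_k=K^{-1}\sqrt{\ell_k/\ell_6},\qquad h=K^{-1}\sqrt{\Phi/\ell_6}\le1 .
$$

Since $\prod_{k=2}^m(\ell_k/\Phi)=\ell_6^4$, the number $n=\prod_kg_k$ satisfies $2^{-K}\ell_6\le n\le\ell_6\le N$.

Index $n$ assets by the grid points $z=(z_2,\dots,z_m)$ with $z_k\in\{1/g_k,2/g_k,\dots,1\}$, and set

$$
b_z=\Big(1-\sum_k\sigma_kz_k^2,\ \sigma_2z_2,\dots,\sigma_mz_m\Big),\qquad \nu_z=(1,2z_2,\dots,2z_m).
$$

Give all remaining assets zero loadings, and let $\Sigma=BB'/4+I/2$. Because $\sum_k\sigma_k<1$, we have $\|b_z\|^2\le2$, so $\Sigma\in\mathcal M_K$. For $6\le k\le m$,

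$$\lambda_k(BB')\le\sum_{i\ge k}n\sigma_i^2\le\ell_k,$$

and $\lambda_k(BB')=0$ for $k>m$. Thus $\lambda_k(\Sigma)\le\ell_k$ for $6\le k\le K$.

Put $H_z=1+\sum_k\sigma_kz_k^2\in[1,2]$. Direct calculation gives

$$
\langle\nu_z,b_{z'}\rangle=H_z-\sum_k\sigma_k(z_k-z_k')^2 .
$$

Since $\sigma_k/g_k^2\ge h$, we obtain

$$
\langle\nu_z,b_z\rangle=H_z,\qquad 0\le\langle\nu_z,b_i\rangle\le H_z-h\quad\text{for every other asset } i. \tag{A.7}
$$

Hence $\langle\nu_z,u_z\rangle\ge h$ for all $A\in\mathcal A$. As $\|\nu_z\|^2\le4K$,

$$
\mathcal E(A,\Sigma)\ge\frac{\|U\|_F^2}{4K}\ge\frac{nh^2}{16K^2}\ge c_K\Phi . \qquad ∎
$$

**Proof of Theorem 4.** (i) Take $B$ from Section 3.1. For $b_j\ne0$, let $a$ be a coordinate maximizing $|b_{ja}|$, and put $d_j=|b_{ja}|$. Group the assets by $a$, by the sign of $b_{ja}$, and by the number $\gamma\in\{1,\frac12,\dots\}$ with $\gamma/2<d_j\le\gamma$. Each $\gamma$ occurs in at most $2K$ groups.

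Consider a group $G$ with at least two members, and let $D_G=\operatorname{diag}(d_j:j\in G)$. The entries of $\tilde B_G=D_G^{-1}B_G$ lie in $[-1,1]$, and its $a$-th column is constant. That column is annihilated by $I-W_G$ for every stochastic matrix $W_G$. Apply Lemma 3 to the other $K-1$ columns, divided by $\sqrt K$, with all $\ell_k=|G|$. We obtain $W_G$ with at most $K$ nonzero entries in each row, $\|W_G\|_2\le C_K$, and

$$
\|(I-W_G)\tilde B_G\|_F^2\le C_KN^{1-4/(K-2)} .
$$

Let $A$ be block diagonal, with blocks $A_G=\bar\rho D_GW_GD_G^{-1}$. Singleton groups and assets with $b_j=0$ receive zero rows. Then $A$ is nonnegative, its row sums are at most two, its spectral radius is at most $\bar\rho$, and $\|A\|_2\le C_K$. In particular $A=D(\rho)W\in\mathcal A^*$, where $\rho_j$ is the $j$-th row sum and any single peer is used when $\rho_j=0$.

Since $(1-\bar\rho)^2\|W_G\tilde B_G\|_F^2\le K$,

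$$
\|(I-A_G)B_G\|_F^2=\|D_G(I-\bar\rho W_G)\tilde B_G\|_F^2\le C_K\gamma^2N^{1-4/(K-2)} .
$$

A singleton group contributes at most $K\gamma^2$. Sum over the groups and apply (3).

(ii) For $K=6$, take $\Sigma=I$. For $K\ge7$, use the construction in Theorem 3(ii) with $K-1$ factors and all $\ell_k=N$, so that $\Phi=N^{1-4/(K-2)}$. Replace each $b_z$ by $\tilde b_z=(1,b_z)$, keep the remaining loadings at zero, and let $\Sigma=\tilde B\tilde B'/6+I/2\in\mathcal M_K$. Now let $u_z'$ denote the rows of $(I-A)\tilde B$.

Put $\tilde\nu_z=(h-H_z,\nu_z)$. By (A.7), $\langle\tilde\nu_z,\tilde b_z\rangle=h$, while $\langle\tilde\nu_z,\tilde b_i\rangle\le0$ for every other asset $i$. If $\rho_z\ge0$, then $\langle\tilde\nu_z,u_z\rangle\ge h$. If $\rho_z<0$, the first coordinate of $u_z$ is at least one. In both cases $\|u_z\|\ge c_Kh$, and therefore $\mathcal E(A,\Sigma)\ge c_Knh^2\ge c_K\Phi$. ∎

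**Proof of Theorem 5.** The upper bound combines principal components with rounding, as in the work on covariance loss of Boedihardjo, Strohmer and Vershynin (2024) and Jain, Sah and Sawhney (2023).

We may assume $N\ge256$, since always $\mathcal E\le4N$ on $\mathcal A$. Take $K=\lfloor\log_{16}\sqrt N\rfloor$ and $B$ from Section 3.1, so that $\lambda_{K+1}\le N/K$. Round the entries of $B$ independently and without bias to adjacent multiples of $K^{-1/2}$, and call the result $B+E$.

Each row of $\sqrt K(B+E)$ is an integer vector with $\ell_1$-norm at most $2K$. There are at most $2^K\binom{3K}{K}\le16^K\le\sqrt N$ such vectors. Independence gives

$$\mathbb E\,E'E\preceq(N/K)I,\qquad \mathbb E\|E'E-\mathbb E\,E'E\|_F^2\le N .$$

Fix a realization with $\|E\|_2^2\le N/K+\sqrt N$.

Let the permutation matrix $\Pi$ cycle through each set of assets with equal rounded rows. Then $(I-\Pi)B=-(I-\Pi)E$, and the inequality (3) gives

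$$\|(I-\Pi)\Sigma(I-\Pi)'\|_2\le8N/K+4\sqrt N .$$

The permutation has at most $\sqrt N$ fixed points. Give each of them an arbitrary peer to obtain $W\in\mathcal W$. Each such change adds at most $4$ to the bound. Now apply (A.5).

For the lower bound, Hoeffding's inequality for random sign vectors gives $N$ unit vectors $b_j\in\mathbb R^K$, with $K\le C\log N$ and $|\langle b_i,b_j\rangle|\le1/2$ for $i\ne j$. Take $\Sigma=BB'$. For $A\in\mathcal A$ we have $\langle b_j,u_j\rangle\ge1/2$, so $\mathcal E(A,\Sigma)\ge N/(4K)$. ∎

**Proof of Theorem 6.** (i) We use the following consequence of Koltchinskii and Lounici (2017, Theorem 9). Let $z_1,\dots,z_n$ be i.i.d. and centered, with covariance $\Gamma\preceq I$, and sub-Gaussian in the sense of Assumption 2. For $x\ge1$, with probability at least $1-e^{-x}$,

$$
\Big\|n^{-1}\sum_tz_tz_t'-\Gamma\Big\|_2\le C_\kappa(\sqrt\eta+\eta),\qquad \eta=(\operatorname{tr}\Gamma+x)/n . \tag{A.8}
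$$

Let $\omega\ge1$ be a constant chosen below, and suppose $T\ge\omega$. Put $\tau=\omega N/T$ and $z_t=(\Sigma+\tau I)^{-1/2}(r_t-\mu)$. Then $\Gamma\preceq I$ and $\operatorname{tr}\Gamma\le T/\omega$.

Apply (A.8) with $x=T/\omega$ twice: once to $z_1,\dots,z_T$, and once to the single sub-Gaussian vector $\sqrt T\bar z$. With probability at least $1-2e^{-T/\omega}$,

$$
\Big\|T^{-1}\sum_tz_tz_t'-\Gamma\Big\|_2\le C_\kappa\omega^{-1/2},\qquad \|\bar z\|^2\le C_\kappa/\omega .
$$

Choose $\omega$, depending only on $\kappa$, so that these two bounds sum to at most $1/2$. Then

$$\tfrac12(\Sigma+\tau I)\preceq\hat\Sigma+\tau I\preceq\tfrac32(\Sigma+\tau I),$$

and hence

$$
\Sigma\preceq2\omega\{\hat\Sigma+(N/T)I\},\qquad \hat\Sigma+(N/T)I\preceq\tfrac32\omega\{\Sigma+(N/T)I\}.
$$

By the definition of $\hat W$, for every $W\in\mathcal W$,

$$
\mathcal E(\bar\rho\hat W,\Sigma)\le3\omega^2\big\{\mathcal E(\bar\rho W,\Sigma)+(N/T)\|I-\bar\rho W\|_2^2\big\}.
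$$

Insert the matrix from Theorem 3(i).

(ii) The upper bound follows from (i) with $\ell_k=N$. On the exceptional event, and for bounded $T$, use $\mathcal E\le4N$. Theorem 3(ii) supplies the lower bound of order $N^{1-4/(K-1)}$. It remains to obtain $N/T$, for which we use Assouad's method.

For $\xi\in\{-1,1\}^N$, take $\mu=0$ and $\Sigma_\xi=(I+\beta^2\xi\xi')/2$ with $\beta^2=1/(4T)$. These markets belong to $\mathcal M_K$. Write $v=N\beta^2$. Changing one sign of $\xi$ gives Kullback–Leibler divergence, per observation,

$$
\frac{v^2-(v-2\beta^2)^2}{2(1+v)}\le2\beta^2 .
$$

By Pinsker's inequality, the two laws of the whole sample are within $1/2$ in total variation.

Because $\hat A$ has zero diagonal, $X_j=\sum_{i\ne j}\hat A_{ji}\xi_i$ is the same function of the data for both signs of $\xi_j$. Also $(1-X_j)^2+(1+X_j)^2\ge2$. For uniformly distributed $\xi$, these facts give $\mathbb E(\xi_j-X_j)^2\ge1/2$. Therefore

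$$
\mathbb E\,\mathcal E(\hat A,\Sigma_\xi)\ge\tfrac12\beta^2\,\mathbb E\|(I-\hat A)\xi\|^2\ge\frac N{16T}. \qquad ∎
$$
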